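# When orthogonalized kernels miss their target: A coverage threshold for the identification of nonsmooth physical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonalized kernels are designed to estimate the canonical physical parameter, i.e., the best weighted least-squares fit of a physical model to the true map, whatever the kernel and the experiment. Their identifiability guarantees assume that the residual of this fit belongs to the reproducing kernel Hilbert space. If the model contains a nonsmooth term, such as Coulomb friction, this assumption fails for a generic smooth discrepancy. In this work, the behavior of the estimator is determined in that case. For Matérn kernels, the assumption is necessary and sufficient for consistency under every positive input density. Without it, consistency holds exactly when the density vanishes with an order below an explicit threshold. Above the threshold, the estimate has a different limit, and the same data can yield different limits for different kernels. Even for a density bounded away from zero, a bias arises, which decays only logarithmically for Gaussian kernels. A computable safeguard restores consistency while preserving the worst-case guarantee.

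**Keywords:** Kernel methods; nonlinear system identification; model calibration; orthogonal Gaussian processes; nonsmooth models; consistency

## 1 Introduction

When a physical model is fitted together with a nonparametric correction, the data do not determine which part of the response belongs to the physics [2, 3]. Donati, Novara, Dabbene, and Mammarella [1] settle this by a convention. The *canonical parameter* $\theta_\rho$ is the coefficient vector of the weighted $L^2$ projection of the true map onto the model. Their estimator, orthogonal kernel-based model embedding (OKME), admits only those corrections in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ that are orthogonal to the model. An alternative is the *re-labeled estimate*, which fits without this constraint and projects afterwards [5]. In [1], OKME is proved to be worst-case optimal. It is also found to outperform re-labeling, by a factor of up to $3.8$, when the model contains Coulomb friction, which lies outside $\mathcal H$.

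However, these guarantees require the projection residual $\Delta_\perp$ to belong to $\mathcal H$, whereas the usual assumption [2] is that the discrepancy $\Delta$ does. As noted in [1], the two conditions differ. Projecting a smooth discrepancy generically changes the friction coefficient, so that $\Delta_\perp$ has a jump. This does not occur in the Coulomb example of [1], because its discrepancy is affine in the velocity. The following question is thus left open: *what does OKME estimate when the discrepancy is smooth and the physics is not?*

The calibration literature does not cover this case. Efficiency is known for $L^2$ calibration [4], projected kernel calibration [5], and Bayesian projected calibration [6], for uniform or comparable input densities and models that lie in the RKHS. OKME is the posterior mean of the orthogonal Gaussian process model of Plumlee [7], whose lack of a large-sample analysis is pointed out in [6]. In the regular setting, the methods of [5] and [7] were conjectured to be asymptotically equivalent [5, Sec. 5]. Beyond calibration, partial splines with jump regressors [9] and their smoothing bias [8] are classical, as is the effect of a vanishing design density on convergence rates [10]. None of these three works involves an orthogonality constraint. Here, the constraint couples the singularity of the model to a poorly sampled region far from it, and this changes the limit of the estimate.

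The main contributions are the following. First, we show that, for Matérn kernels, OKME is consistent for every positive input density if and only if $\Delta_\perp\in\mathcal H$, whereas re-labeling is always consistent. Second, we derive a sharp *coverage threshold*. Suppose that $\mathcal H$ has Sobolev order $s$ in dimension $d$, that one regressor has a singularity of Sobolev order $\tau<s$, and that the density vanishes with order $\alpha$ at finitely many points. Then, for a generic discrepancy, OKME is consistent exactly when

$$\alpha<\frac{s(d+2\tau)}{s-\tau}.$$

We identify the limit above the threshold and show that tuning the regularization does not restore consistency. Third, we prove that, in this regime, every linear estimator that is worst-case optimal up to a constant is inconsistent. Fourth, we compute the leading bias under full coverage. With $T$ samples and a Gaussian kernel, it has order $\log\log T/\log T$, against an error of order $T^{-1/2}$ for re-labeling. Finally, we give a safeguard. The results are illustrated on a friction curve excited by a random multisine, for which OKME with the Matérn kernel of order $3/2$ is consistent with seven tones and inconsistent with eight.

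**Outline.** Section 2 recalls the estimators, and Section 3 derives the effective target of OKME. Section 4 establishes the threshold, and Section 5 treats full coverage. Sections 6 and 7 give the safeguard and the example, and Section 8 draws conclusions. Two auxiliary lemmas are proved in the Supplementary material.

**Notation.** $\iota_j$ is the $j$-th unit vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $[g]\doteq[g(x_1),\dots,g(x_T)]^\top$. Integrals are over $\Omega$, and $\|g\|_p^2\doteq\int g^2p$. Positive constants $c_0,C$ may change from line to line. Random limits are in probability as $T\to\infty$, and "w.h.p." means with probability tending to one. We write $X\asymp_PX'$ if $X/X'$ and $X'/X$ are $O_P(1)$. A function that agrees almost everywhere (a.e.) with an element of $\mathcal H$ is identified with it.

## 2 Model embedding with and without orthogonalization

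Consider inputs $x_t\in\Omega\doteq[-1,1]^d$ and outputs

$$y_t=f(x_t)^\top\bar\theta+\Delta(x_t)+e_t,\qquad t=1,\dots,T,\tag{1}$$

with a known basis $f:\Omega\to\mathbb R^n$. Given a weight $\rho$, let $\langle g,\phi\rangle_\rho\doteq\int g\phi\rho$ and $G\doteq\int ff^\top\rho$. The next two assumptions hold throughout.

**Assumption 1 (model).** (i) $\rho$ is continuous and positive; (ii) $f$ is bounded and continuous a.e., and $G\succ0$; (iii) the kernel $\kappa$ is continuous, and its RKHS $\mathcal H$ is dense in $C(\Omega)$; (iv) $\Delta\in\mathcal H$.

**Assumption 2 (experiment).** (i) The inputs have a common density $p$, positive a.e., and $\operatorname{Var}\sum_{t\le T}g(x_t)\le CT\|g\|_p^2$ for all $g$; (ii) given the inputs, the noise vector $e$ has zero mean and covariance at most $\sigma^2\mathbf I$; (iii) the regularization weight $\gamma=\gamma_T\ge\gamma_0>0$ is deterministic, and $\lambda\doteq\gamma_T/T\to0$.

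The variance bound holds, in particular, for pairwise independent inputs. Let $\psi\doteq G^{-1}f$ and $\vartheta_\rho(g)\doteq\int\psi g\rho$. Following [1], define

$$\theta_\Delta\doteq\vartheta_\rho(\Delta),\qquad\theta_\rho\doteq\bar\theta+\theta_\Delta,\qquad\Delta_\perp\doteq\Delta-f^\top\theta_\Delta.\tag{2}$$

Let $F$ have rows $f(x_t)^\top$, and let $Y$ collect the outputs. The cost

$$\|Y-F\theta-[\delta]\|^2+\gamma\|\delta\|_{\mathcal H}^2\tag{3}$$

is minimized over $\mathbb R^n\times\mathcal H$ by $(\theta^\star,\delta^\star)$, and the re-labeled estimate is $\tilde\theta\doteq\theta^\star+\vartheta_\rho(\delta^\star)$. The OKME estimate $\theta_\perp^\star$ is obtained by restricting $\delta$ to $\mathcal H_\perp\doteq\{\delta\in\mathcal H:\vartheta_\rho(\delta)=0\}$.

Let $\eta_j\in\mathcal H$ represent the functional $\langle\psi_j,\cdot\rangle_\rho$. (Using $f_j$ in place of $\psi_j$, as in [1], gives the same estimators.) The Gram matrix $H$ of the $\eta_j$ is positive definite by Assumption 1(iii). Let $E$ have rows $\eta(x_t)^\top$, and let $\mathbf K$ be the kernel matrix. Then, $\mathbf K_\perp\doteq\mathbf K-EH^{-1}E^\top$ is the kernel matrix of $\mathcal H_\perp$. With $\Psi\doteq(\mathbf K+\gamma\mathbf I)^{-1}$ and $\Psi_\perp\doteq(\mathbf K_\perp+\gamma\mathbf I)^{-1}$, we have [1, Theorem 2 and Remark 2]

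$$\begin{aligned}\theta^\star&=(F^\top\Psi F)^{-1}F^\top\Psi Y,\qquad\tilde\theta=\theta^\star+E^\top\Psi(Y-F\theta^\star),\\ \theta^\star_\perp&=(F^\top\Psi_\perp F)^{-1}F^\top\Psi_\perp Y.\end{aligned}\tag{4}$$

These expressions are defined w.h.p., since $F^\top F/T\to\int ff^\top p\succ0$. We write $\tilde\theta_j=\tilde z_j^\top Y$ and $\theta^\star_{\perp,j}=z_j^\top Y$.

## 3 Effective target of the orthogonal estimator

### 3.1 Variational forms

The analysis rests on four $n\times n$ matrices that do not depend on the outputs:

$$\begin{gathered}A\doteq F^\top\Psi F,\qquad Q\doteq E^\top\Psi F,\qquad V\doteq H-E^\top\Psi E,\\ M\doteq(F^\top\Psi_\perp F)^{-1}F^\top\Psi_\perp EH^{-1}.\end{gathered}\tag{5}$$

For $a\in\mathbb R^n$, $\delta\in\mathcal H$, $z\in\mathbb R^T$, and bounded $g$, define

$$\begin{aligned}J(a,\delta)&\doteq\|\delta\|_{\mathcal H}^2+\gamma^{-1}\|Fa-[\delta]\|^2,\\ R_g(z)&\doteq\sup_{\|\phi\|_{\mathcal H}\le1}\bigl(\langle g,\phi\rangle_\rho-z^\top[\phi]\bigr)^2+\gamma\|z\|^2,\end{aligned}\tag{6}$$

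and $R_\perp(z)\doteq z^\top\Psi_\perp^{-1}z$. Adding and subtracting $z^\top[\delta]$ and using the Cauchy–Schwarz inequality gives

$$\bigl(z^\top Fa-\langle g,\delta\rangle_\rho\bigr)^2\le R_g(z)\,J(a,\delta).\tag{7}$$

Finally, let $\hat f_i\doteq\sum_t(\Psi[f_i])_t\,\kappa(\cdot,x_t)$ be the ridge fit of $f_i$, so that $[f_i-\hat f_i]=\gamma\Psi[f_i]$.

**Lemma 1 (variational forms).** *Let $\gamma>0$, and let $F$ have full column rank. Then:*

- *(i) $\min_\delta J(a,\delta)=a^\top Aa$, attained at $\hat f^\top a$, and $\vartheta_\rho(\hat f^\top a)=Qa$;*
- *(ii) $V\succ0$ and, for $g=\psi^\top c$, $c^\top Vc=\min_zR_g(z)=\max_{\delta\ne0}\langle g,\delta\rangle_\rho^2/J(0,\delta)$;*
- *(iii) $R_\perp(z)=\min_cR_{\psi^\top c}(z)$, attained at $c=H^{-1}E^\top z$. Subject to $F^\top z=\iota_j$, the vectors $\tilde z_j$ and $z_j$ minimize $R_{\psi_j}$ and $R_\perp$, respectively;*
- *(iv) the minimizer of $J(a,\delta)$ subject to $\vartheta_\rho(\delta)=u$ has $a=Mu$. If $Q$ is invertible, then*

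$$M^{-1}=Q+VQ^{-\top}A.\tag{8}$$

**Proof.** *(i)* This is kernel ridge regression, together with $\vartheta_\rho(\kappa(\cdot,x))=\eta(x)$.

*(ii)* With $\delta\doteq\eta^\top c-\sum_tz_t\kappa(\cdot,x_t)$,

$$R_g(z)=\|\delta\|^2_{\mathcal H}+\gamma\|z\|^2=c^\top Hc-2z^\top Ec+z^\top\Psi^{-1}z.$$

The minimum is $c^\top Vc$, attained at $z=\Psi Ec$. It vanishes only if $z=0$ and $c=0$. At the minimizer, $[\delta]=\gamma z$, so that $J(0,\delta)=\langle g,\delta\rangle_\rho=c^\top Vc$. By (7), no other $\delta$ gives a larger quotient.

*(iii)* The first claim follows by minimizing the same quadratic over $c$. The vectors $z_j$ and $\tilde z_j=\Psi E\iota_j+\Psi FA^{-1}(\mathbf I-Q^\top)\iota_j$ satisfy the constraint, and the gradients of the respective convex costs at these points lie in the range of $F$.

*(iv)* The function $\Delta_u\doteq\eta^\top H^{-1}u$ is $\mathcal H$-orthogonal to $\mathcal H_\perp$, and $\vartheta_\rho(\Delta_u)=u$. By (4), $Mu$ is the OKME estimate for $Y=[\Delta_u]$. Writing the correction as $\Delta_u-\delta$ turns (3) into $\gamma J(\theta,\delta)-\gamma\|\Delta_u\|_{\mathcal H}^2$, subject to $\vartheta_\rho(\delta)=u$. Finally, the Woodbury identity gives $F^\top\Psi_\perp F=A+Q^\top V^{-1}Q$ and $\Psi_\perp E=\Psi EV^{-1}H$, which imply (8). $\square$

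If $Q$ is close to $\mathbf I$, (8) suggests that $M$ is governed by the product $VA$. The matrix $A$ is large when the corrections cannot imitate the model, and $V$ is large when the data say little about $\vartheta_\rho(\delta)$.

Item (iii) identifies re-labeling with a regularized Bayes–Sard rule [11]. We bound its error by importance sampling, in the spirit of [12]. Let $\|g\|_*\doteq\sup_{\|\phi\|_{\mathcal H}\le1}\int g\phi$, so that $\|g\|_*\le C\|g\|_{L^1}$.

**Lemma 2 (random quadrature).** *Let $w$ be a deterministic function, possibly depending on $T$. Let $z\doteq[w]/T$ and $L\doteq\|g\rho-wp\|_*^2+\lambda\|w\|_p^2$. Then, $R_g(z)=O_P(L)$ and $F^\top z=\int fwp+O_P(L^{1/2})$. If $g=\psi_j$, then also $R_g(\tilde z_j)=O_P(L+\|\iota_j-\int fwp\|^2)$.*

**Proof.** An orthonormal basis $\{\phi_k\}$ of $\mathcal H$ satisfies $\sum_k\phi_k(x)^2=\kappa(x,x)\le C$. Hence,

$$\mathbb E\,R_g(z)=L+\sum_k\operatorname{Var}(z^\top[\phi_k])\le L+C\|w\|_p^2/T\le CL,$$

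since $1/T\le\lambda/\gamma_0$. The variance of $F^\top z$ is bounded in the same way. The vector $z'\doteq F(F^\top F)^{-1}(\iota_j-F^\top z)$ satisfies $F^\top(z+z')=\iota_j$ and, w.h.p., $z'^\top\Psi^{-1}z'\le CT\|z'\|^2\le C\|\iota_j-F^\top z\|^2$. The last claim follows from $R_g(\tilde z_j)\le2R_g(z)+2z'^\top\Psi^{-1}z'$. $\square$

**Proposition 1 (effective target).** *Let $\epsilon_T^2\doteq\sum_jR_{\psi_j}(\tilde z_j)$. Then:*

- *(i) $\tilde\theta=\theta_\rho+O_P(\epsilon_T)$ and $\theta_\perp^\star=\bar\theta+M\theta_\Delta+O_P(\epsilon_T)$;*
- *(ii) $\epsilon_T\to0$, and $\epsilon_T=O_P(\lambda^{1/2})$ if $p$ is bounded away from zero.*

**Proof.** *(i)* We have $\tilde\theta_j-\theta_{\rho,j}=\tilde z_j^\top[\Delta]-\langle\psi_j,\Delta\rangle_\rho+\tilde z_j^\top e$. Given the inputs, its mean square is at most $CR_{\psi_j}(\tilde z_j)$. Next, $\Delta'\doteq\Delta-\eta^\top H^{-1}\theta_\Delta$ is the $\mathcal H$-orthogonal projection of $\Delta$ onto $\mathcal H_\perp$. For every $z$ that depends only on the inputs and satisfies $F^\top z=\iota_j$,

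$$z^\top Y=\bar\theta_j+z^\top EH^{-1}\theta_\Delta+z^\top[\Delta']+z^\top e.\tag{9}$$

Here, $(z^\top[\Delta'])^2\le\|\Delta\|_{\mathcal H}^2R_\perp(z)$, and the conditional variance of $z^\top e$ is at most $\sigma^2R_\perp(z)/\gamma$. Take $z=z_j$, and note that $R_\perp(z_j)\le R_\perp(\tilde z_j)\le R_{\psi_j}(\tilde z_j)$ by Lemma 1(iii).

*(ii)* Apply Lemma 2 with $w=\psi_j\rho/p$ on $\{p>\lambda^{1/2}\}$ and $w=0$ elsewhere. Then, $\lambda\|w\|_p^2\le C\lambda^{1/2}$ and $wp\to\psi_j\rho$ in $L^1$, while $\int f\psi_j\rho=\iota_j$. If $p$ is bounded below, then eventually $wp=\psi_j\rho$ and $L\le C\lambda$. $\square$

### 3.2 Consistency for every input density

By Proposition 1, re-labeling is always consistent. OKME is consistent exactly when $M\theta_\Delta\to\theta_\Delta$. This can fail because the constraint in Lemma 1(iv) can be met by narrow bumps placed where the inputs are rare.

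Fix a smooth radial bump $\zeta\ge0$, supported in the unit ball and positive at the origin. For $\xi\in\Omega$, let $\zeta_{\xi,r}$ be the multiple of $\zeta((\cdot-\xi)/r)$ with $\int\zeta_{\xi,r}\rho=1$. If $f$ is continuous at $\xi$, then $\vartheta_\rho(\zeta_{\xi,r})\to\psi(\xi)$ as $r\to0$.

**Theorem 1 (experiment-independent target).** *Let $\mathcal H$ contain the smooth functions and be invariant under multiplication by them, as for Matérn kernels and their products over all coordinates. Let the inputs be independent, and let $\gamma$ be constant. Then, $\theta^\star_\perp\to\theta_\rho$ for every a.e. positive density $p$ if and only if $\Delta_\perp\in\mathcal H$.*

**Proof.** If $\Delta_\perp\in\mathcal H$, apply Proposition 1 with $(\theta_\rho,\Delta_\perp)$ in place of $(\bar\theta,\Delta)$, and use $\vartheta_\rho(\Delta_\perp)=0$. Assume now that $\Delta_\perp\notin\mathcal H$, i.e., $f^\top\theta_\Delta\notin\mathcal H$.

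*Step 1: parameters near $\theta_\Delta$ have a diverging cost.* By a partition of unity, there is a point $\xi_0$ on no neighborhood of which $f^\top\theta_\Delta$ agrees a.e. with an element of $\mathcal H$. Since $G\succ0$, there are continuity points $\xi_1,\dots,\xi_n\ne\xi_0$ of $f$ with linearly independent $f(\xi_i)$. Let $U$ be a relatively open neighborhood of $\xi_0$ whose closure excludes them. The vectors $a$ for which $f^\top a$ agrees a.e. on $U$ with an element of $\mathcal H$ form a subspace. Let $\mathcal B$ be a closed ball, centered at $\theta_\Delta$, that is disjoint from this subspace.

Let $p$ be constant on $U$, with mass $1/2$. Let $m_T$ be the minimum of $J$ over $\mathcal B\times\mathcal H$ when only the inputs in $U$ are retained. This sequence is nondecreasing. If it is bounded, a weak limit point $(a,\delta)\in\mathcal B\times\mathcal H$ of the minimizers satisfies $\sum_{x_t\in U}(f^\top a-\delta)(x_t)^2<\infty$. Almost surely, every open subset of $U$ is visited infinitely often. Then, $f^\top a=\delta$ at all continuity points of $f$ in $U$, which contradicts $a\in\mathcal B$.

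Hence, there are deterministic $k_T\to\infty$ with $m_T>k_T$ w.h.p. They do not depend on the values of $p$ outside $U$, since the law of $m_T$ does not.

*Step 2: bumps cost less.* For small $r$, some combination $\delta_r$ of $\zeta_{\xi_1,r},\dots,\zeta_{\xi_n,r}$ satisfies $\vartheta_\rho(\delta_r)=\theta_\Delta$. Let $r_T\downarrow0$ so slowly that eventually $\|\delta_{r_T}\|_{\mathcal H}^2<k_T$. Complete $p$ to an a.e. positive density for which the balls of radius $r_T$ around $\xi_1,\dots,\xi_n$ have mass $o(1/T)$. W.h.p., these balls contain no input, so that $J(0,\delta_{r_T})<k_T<m_T$. By Lemma 1(iv), $M\theta_\Delta\notin\mathcal B$ w.h.p., and Proposition 1 concludes the proof. $\square$

## 4 Coverage threshold

The density constructed in Theorem 1 may vanish very fast. This section determines how much coverage is needed.

**Assumption 3 (singularity and coverage).**

- (i) $\kappa$ is an isotropic Matérn kernel of order $s-d/2>0$.
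- (ii) $f_1,\dots,f_{n-1}\in\mathcal H$, and $f_n(x)=c_\pm|x^{(1)}|^\nu$ for $\pm x^{(1)}>0$, where $x^{(1)}$ is the first coordinate. The function $f_n$ is not a polynomial, $\nu\ge0$, and $\tau\doteq\nu+1/2<s$.
- (iii) $c_0\operatorname{dist}(x,\mathcal Z)^\alpha\le p(x)\le C\operatorname{dist}(x,\mathcal Z)^\alpha$, where $\alpha\ge0$ and $\mathcal Z\subset\Omega$ is finite and disjoint from $\{x^{(1)}=0\}$. Moreover, $\psi_n(x^\circ)\neq0$ for some $x^\circ\in\mathcal Z$.

Item (ii) includes Coulomb friction ($\nu=0$), orifice flow ($\nu=1/2$), and one-sided springs ($\nu=1$). Since $f_n\notin\mathcal H$, the condition $\Delta_\perp\in\mathcal H$ holds only on the hyperplane of discrepancies with $\theta_{\Delta,n}=0$.

By item (i), $\mathcal H$ is norm-equivalent to $H^s(\Omega)$ [13]. We use the following consequence of the Bramble–Hilbert lemma [14] and the Sobolev embedding. For every $\delta\in\mathcal H$ and every cube $B\subseteq\Omega$ of side $h$, there is a polynomial $\pi$ of degree less than $s$ such that

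$$\sup_B|\delta-\pi|\le Ch^{s-d/2}|\delta|_{s,B}.\tag{10}$$

Here, $|\cdot|_{s,B}$ is the Sobolev–Slobodeckij seminorm, and $\sum_B|\delta|_{s,B}^2\le C\|\delta\|_{\mathcal H}^2$ over disjoint cubes.

### 4.1 Two competing costs

The first cost is that of imitating the singularity, $N\doteq A_{nn}$.

**Lemma 3 (cost of the singularity).** *Under Assumption 3:*

- *(i) for every sufficiently small $h$, with probability at least $1-C/(Th^d)$, the bound $N\ge c_0h^{-2(s-\tau)}$ holds for all weights $0<\gamma\le Th^{2s}$;*
- *(ii) for $\gamma=\gamma_T$, $N\asymp_P\lambda^{-(s-\tau)/s}$.*

**Proof.** *(i)* Take at least $c_0h^{1-d}$ disjoint cubes of side $h$, centered on $\{x^{(1)}=0\}$. Let $\Phi$ collect $f_n$ and the monomials of degree less than $s$. These functions are linearly independent on $[-1/2,1/2]^d$. For a cube $B$ with center $\xi$, consider

$$\frac1{Th^d}\sum_{x_t\in B}(\Phi\Phi^\top)\Bigl(\frac{x_t-\xi}{h}\Bigr).$$

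The eigenvalues of its mean lie between two positive constants, and its entries have variance at most $C/(Th^d)$. By the Chebyshev and Markov inequalities, with the stated probability, its eigenvalues lie in $[c_0,C]$ for at least half of the cubes. Each such cube contains at most $CTh^d$ inputs. By the homogeneity of $f_n$ and (10),

$$c_0Th^{d+2\nu}\le\sum_{x_t\in B}(f_n-\pi)(x_t)^2\le2\sum_{x_t\in B}(f_n-\delta)(x_t)^2+CTh^{2s}|\delta|_{s,B}^2.$$

Summing over these cubes gives $c_0Th^{2\tau}\le CTh^{2s}J(\iota_n,\delta)$ for all $\delta\in\mathcal H$.

*(ii)* Let $h\doteq\lambda^{1/(2s)}$. Since $2s>d$, $Th^d\to\infty$, and (i) gives the lower bound. Regard $f_n$ as a function of one variable, and multiply it by a smooth cutoff equal to one on $[-1,1]$. Its Fourier transform is then $O((1+|\omega|)^{-\nu-1})$. Truncation to $|\omega|\le1/h$ yields $\delta$ with $\|f_n-\delta\|_p^2\le Ch^{2\tau}$ and $\|\delta\|_{\mathcal H}^2\le Ch^{-2(s-\tau)}$. Hence, $\mathbb EN\le\mathbb EJ(\iota_n,\delta)\le Ch^{-2(s-\tau)}$. $\square$

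Note that $A_{jj}\le\|f_j\|_{\mathcal H}^2$ for $j<n$, so that $N^{1/2}|a_n|\le(a^\top Aa)^{1/2}+C\|a\|$. Moreover, $A\succeq F^\top F/(CT)\succeq c_0\mathbf I$ w.h.p. Consequently, w.h.p., for all $a\in\mathbb R^n$ and all $0<\gamma\le\gamma_T$,

$$Na_n^2\le C\,a^\top Aa,\qquad R_\perp(z_n)\le(A^{-1})_{nn}\le C/N.\tag{11}$$

The second bound uses $R_\perp(z_n)=((F^\top\Psi_\perp F)^{-1})_{nn}$ and $\Psi_\perp\succeq\Psi$.

The second cost is that of a bump at $x^\circ$. Let $r_\lambda\doteq\lambda^{1/(2s+\alpha)}$. Define $v\doteq r_\lambda^{2s+d}$ if $\alpha>d$, and $v\doteq\lambda\log(1/\lambda)$ otherwise. Let $T_r$ be the number of inputs within distance $r$ of $x^\circ$, so that $\mathbb ET_r\le CTr^{\alpha+d}$.

**Lemma 4 (cost of a bump).** *Under Assumption 3:*

- *(i) for every bounded $g$, there is $z$ with $R_g(z)=O_P(v)$ and $F^\top z\to\int fg\rho$. If $\alpha>d$ and $g$ tends to zero at $\mathcal Z$, then $R_g(z)=o_P(v)$. Moreover, $\|V\|$ and $\epsilon_T^2$ are $O_P(v)$;*
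- *(ii) for every fixed $u\in\mathbb R^n$ and small $r$, there is a pair $(a,\delta)$ with $a_n=0$ and $\vartheta_\rho(\delta)=u$ such that, for all $\gamma>0$,*

$$J(a,\delta)+J(0,\zeta_{x^\circ,r})\le C\bigl(r^{-2s-d}+\gamma^{-1}r^{-2d}T_r\bigr).\tag{12}$$

*For $\alpha>d$, $\gamma=\gamma_T$, and $r=r_\lambda$, the right-hand side of (12) is $O_P(1/v)$.*

**Proof.** *(i)* Let $r=r_\lambda$. Cover the $r$-neighborhood in $\Omega$ of each point of $\mathcal Z$ by a cube $B\subseteq\Omega$ of side $2r$. Let $g_r$ be the supremum of $|g|$ on these cubes. Outside them, set $w\doteq g\rho/p$. On each $B$, let $w$ be the polynomial of degree less than $s$ such that $\int_B(wp-g\rho)\pi=0$ for all polynomials $\pi$ of degree less than $s$.

By scaling and the equivalence of norms on polynomials,

$$c_0r^{\alpha+d}\sup_Bw^2\le\int_Bw^2p=\int_Bwg\rho\le Cr^dg_r\sup_B|w|.$$

Hence, $|w|\le Cg_rr^{-\alpha}$ and $|wp-g\rho|\le Cg_r$ on $B$. By (10), $\|g\rho-wp\|_*\le Cg_rr^{s+d/2}$. Since $\lambda r^{d-\alpha}=r^{2s+d}$, the quantity $L$ of Lemma 2 satisfies

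$$L\le Cg_r^2r^{2s+d}+C\lambda\int_{\operatorname{dist}(x,\mathcal Z)>r}g(x)^2\operatorname{dist}(x,\mathcal Z)^{-\alpha}dx.$$

This is $O(v)$, and it is $o(v)$ under the additional conditions. Near $\mathcal Z$, each $f_j$ agrees with a fixed element of $\mathcal H$, so that $\|\int f(wp-g\rho)\|^2\le CL$. The claims follow from Lemmas 2 and 1(ii).

*(ii)* Write $\zeta_r\doteq\zeta_{x^\circ,r}$, and set

$$m\doteq u_n/\langle\psi_n,\zeta_r\rangle_\rho,\qquad a\doteq u-m\,\vartheta_\rho(\zeta_r),\qquad\delta\doteq f^\top a+m\zeta_r.$$

Since $\psi_n(x^\circ)\ne0$, $m$ and $a$ remain bounded as $r\to0$. Moreover, $a_n=0$, so that $\delta\in\mathcal H$, and $Fa-[\delta]=-m[\zeta_r]$. The bound follows from $\|\zeta_r\|_{\mathcal H}^2\le Cr^{-2s-d}$ and $\zeta_r\le Cr^{-d}$. The last statement follows by taking expectations. $\square$

### 4.2 Limit of the estimate

**Theorem 2 (coverage threshold).** *Let Assumption 3 hold, and let*

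$$\alpha^\star\doteq\frac{s(d+2\tau)}{s-\tau}.\tag{13}$$

- *(i) If $\alpha<\alpha^\star$, then $\theta_\perp^\star\to\theta_\rho$.*
- *(ii) If $\alpha=\alpha^\star$, then $NV_{nn}\asymp_P1$ and $\theta^\star_{\perp,n}=\bar\theta_n+\theta_{\Delta,n}/(1+NV_{nn})+o_P(1)$.*
- *(iii) If $\alpha>\alpha^\star$, then $\theta^\star_{\perp,n}\to\bar\theta_n$, and $c^\top(\theta^\star_\perp-\theta_\rho)\to0$ whenever $\psi^\top c$ vanishes on $\mathcal Z$. If, in addition, the vectors $f(x)$, $x\in\mathcal Z$, are collinear, e.g., if $\mathcal Z=\{x^\circ\}$, then*

$$\theta_\perp^\star\to\theta_\rho-\frac{\theta_{\Delta,n}}{\psi_n(x^\circ)}\,\psi(x^\circ).\tag{14}$$

*In particular, for $\theta_{\Delta,n}\ne0$, OKME is consistent if and only if $\alpha<\alpha^\star$.*

**Proof.** By Proposition 1, it suffices to study $M$. Note that $\alpha^\star>d$. By Lemma 3, $vN\to0$ if $\alpha\le d$, whereas, if $\alpha>d$,

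$$vN\asymp_P\lambda^q,\qquad q\doteq\frac{2s+d}{2s+\alpha}-\frac{s-\tau}{s}.\tag{15}$$

The exponent $q$ has the sign of $\alpha^\star-\alpha$. Apply (7) with $g=\psi_j$, the vector $z$ of Lemma 4(i), and $(a,\delta)=(\iota_i,\hat f_i)$. This gives

$$(Q-\mathbf I)_{ji}=o_P(1)+O_P\bigl((vA_{ii})^{1/2}\bigr).\tag{16}$$

*Proof of (i).* Here, $v\|A\|\to0$. Hence, $Q\to\mathbf I$ and $\|V\|\|A\|\to0$, and (8) gives $M\to\mathbf I$.

*Proof of (ii).* By (16), the first $n-1$ columns of $Q-\mathbf I$ tend to zero. For the last one, let $\chi\in C_c^\infty(\mathbb R^d)$ equal one near $\mathcal Z$ and zero near $\{x^{(1)}=0\}$. Then,

$$(\mathbf I-Q)_{jn}=\langle\psi_j,\chi(f_n-\hat f_n)\rangle_\rho+\langle(1-\chi)\psi_j,f_n-\hat f_n\rangle_\rho.$$

Lemma S1 of the Supplementary material gives $J(0,\chi(f_n-\hat f_n))=o_P(N)$. By Lemma 1(ii), the first term is therefore $o_P((vN)^{1/2})=o_P(1)$. The second term is $o_P(1)$ by (7) and Lemma 4(i), since $(1-\chi)\psi_j$ vanishes near $\mathcal Z$. Thus, $Q\to\mathbf I$.

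Since $A=N\iota_n\iota_n^\top+o_P(N)$, (8) gives $M^{-1}=\mathbf I+NV\iota_n\iota_n^\top+o_P(1)$, i.e.,

$$M=\mathbf I-\frac{NV\iota_n\iota_n^\top}{1+NV_{nn}}+o_P(1).$$

The last row yields the stated expression. Finally, Lemma 1(ii) with $\delta=\zeta_{x^\circ,r_\lambda}$ and (12) give $1/V_{nn}=O_P(1/v)$, so that $V_{nn}\asymp_Pv$.

*Proof of (iii).* Let $(a,\delta)$ be the minimizer in Lemma 1(iv) for $u=\theta_\Delta$. By Lemma 4(ii), $a^\top Aa\le J(a,\delta)=O_P(1/v)$. Hence, (11) gives $a_n^2=O_P(1/(vN))\to0$. Next, (7) with $g=\psi^\top c$ and the vector $z$ of Lemma 4(i) gives

$$|c^\top(a-\theta_\Delta)|\le o_P(1)\|a\|+O_P(1)\bigl(R_g(z)/v\bigr)^{1/2}.$$

Taking $c=\iota_1,\dots,\iota_n$ shows that $\|a\|=O_P(1)$. If $g$ vanishes on $\mathcal Z$, the right-hand side thus tends to zero. In the collinear case, $a-\theta_\Delta$ approaches the line spanned by $\psi(x^\circ)$, and $a_n\to0$ selects the point (14). $\square$

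The limit (14) depends on where the experiment is sparse. Its error also affects the coefficients of the smooth regressors, and it is amplified when $\psi_n(x^\circ)$ is small. Since $\alpha^\star$ decreases with $s$, smoother kernels fail earlier. The next result shows that selecting $\gamma$ from the data does not help.

**Proposition 2 (arbitrary tuning).** *Let Assumption 3 hold with $\alpha>\alpha^\star$. Then, $\theta^\star_{\perp,n}\to\bar\theta_n$ uniformly over $\gamma\in[\gamma_0,\gamma_T]$. If $e=0$, the convergence is uniform over $\gamma\in(0,\gamma_T]$.*

**Proof.** We bound the last three terms of (9) for $z=z_n(\gamma)$. The term $z^\top[\Delta']$ tends to zero uniformly by (11), since $N$ is nonincreasing in $\gamma$.

*Step 1: the term $(M\theta_\Delta)_n$.* Let $r_k\doteq2^k(T\log T)^{-1/(\alpha+d)}$ for $k=0,\dots,K$, where $K$ is the least index with $r_K\ge r_\lambda$. Then, $r_K\to0$. Let $h_k\doteq r_k^{(2s+\alpha)/(2s)}$ and $q'\doteq-(2s+\alpha)q>0$. Since $d<2s$, $Th_0^d\to\infty$. By summing geometric series of failure probabilities, the following hold simultaneously w.h.p.: the conclusion of Lemma 3(i) for all $h_k$, the bounds $T_{r_k}\le Tr_k^{\alpha+d-q'/2}$, and $T_{r_0}=0$.

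Given $\gamma\in(0,\gamma_T]$, take the least $k$ with $\gamma\le Th_k^{2s}$. Then, $N\ge c_0r_k^{-2s-d-q'}$. Either $k=0$ or $\gamma\ge c_0Tr_k^{2s+\alpha}$, so that (12) with $r=r_k$ is at most $Cr_k^{-2s-d-q'/2}$. By Lemma 1(iv) and (11), $(M\theta_\Delta)_n^2\le Cr_K^{q'/2}\to0$.

*Step 2: the noise.* Let $\dot z\doteq dz/d\gamma$. Differentiating the optimality conditions of Lemma 1(iii) shows that $F^\top\dot z=0$ and that $\Psi_\perp^{-1}\dot z+z$ lies in the range of $F$. Hence, $\gamma\|\dot z\|^2\le-z^\top\dot z$. It follows that $\|z\|$ is nonincreasing and that $\|\dot z\|\le\|z\|/\gamma$. Given the inputs, the mean of $\sup_{[\gamma_0,\gamma_T]}|z^\top e|$ is therefore at most

$$\sigma\|z(\gamma_0)\|\bigl(1+\log(\gamma_T/\gamma_0)\bigr).$$

This tends to zero, since $\|z(\gamma_0)\|^2=O_P(T^{-(s-\tau)/s})$ by (11) and Lemma 3. $\square$

### 4.3 Worst-case optimality versus consistency

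Consider the set-membership information of [1] with an energy bound,

$$\Delta_\perp\in\mathcal H,\qquad\|\Delta_\perp\|_{\mathcal H}\le\beta,\qquad\|e\|\le\beta\gamma^{1/2}.\tag{17}$$

By [1, Proposition 5], a linear estimator $z^\top Y$ with $F^\top z=\iota_j$ has worst-case error $\varphi_\perp(z)=\beta(\|\mathbf K_\perp^{1/2}z\|+\gamma^{1/2}\|z\|)$ under (17). The minimum $\operatorname{err}^\star_j$ of this quantity is the optimal error among all estimators. Note that $\beta^2R_\perp\le\varphi_\perp^2\le2\beta^2R_\perp$.

**Corollary 1 (price of optimality).** *Let Assumption 3 hold with $\alpha>d$. Then:*

- *(i) the ratio $\varphi_\perp(\tilde z_n)/\operatorname{err}_n^\star$ is $O_P(1)$ if $\alpha\le\alpha^\star$, and tends to infinity if $\alpha>\alpha^\star$;*
- *(ii) if $\alpha>\alpha^\star$, every input-dependent $z$ with $F^\top z=\iota_n$ and $\varphi_\perp(z)=O_P(\operatorname{err}_n^\star)$ satisfies $z^\top Y\to\bar\theta_n$ for the data (1).*

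**Proof.** Let $F^\top z=\iota_n$. Apply (7) with $g=\psi^\top H^{-1}E^\top z$ and the pair of Lemma 4(ii). Since $z^\top Fa=a_n=0$,

$$(z^\top EH^{-1}u)^2\le R_\perp(z)\,O_P(1/v).$$

If $\alpha>\alpha^\star$, then $R_\perp(z_n)=o_P(v)$ by (11), and (ii) follows from (9) with $u=\theta_\Delta$.

Now let $u=\iota_n$. For $z=\tilde z_n$, the left-hand side tends to one, by Proposition 1 applied to $\Delta=\eta^\top H^{-1}u$ without noise. With Lemma 4(i), this gives $R_\perp(\tilde z_n)\asymp_Pv$. For $z=z_n$, the left-hand side is $M_{nn}^2$. If $\alpha\le\alpha^\star$, then $M_{nn}\asymp_P1$, so that also $R_\perp(z_n)\asymp_Pv$. This proves (i). $\square$

Thus, the advantage over re-labeling observed in [1] can be arbitrarily large. In this family of experiments, however, it is unbounded exactly when OKME returns $\bar\theta_n$ in place of the canonical coefficient.

## 5 Bias under full coverage

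When the density does not vanish, the singularity still limits the convergence rate. We compute this effect for a friction curve.

**Theorem 3 (leading bias).** *Let $d=1$ and $f_n=\operatorname{sign}$. Let $f_1,\dots,f_{n-1}$, $\rho$, and $p$ be Lipschitz, with $p>0$ on $\Omega$. Let $\kappa$ be either a Matérn kernel with $s>1$, with $h\doteq\lambda^{1/(2s)}$, or a Gaussian kernel, with $h\doteq\log\log(1/\lambda)/\log(1/\lambda)$. Then, $\lambda N\asymp_Ph$ and, with $W\doteq\rho/p$,*

$$\theta_\perp^\star-\theta_\rho=-\lambda N\bigl(\theta_{\Delta,n}\,b+o_P(1)\bigr),\qquad b\doteq\int\psi\,\psi_n\,\bigl(W-W(0)\bigr)\rho.\tag{18}$$

**Proof.** Let $\mathbb Dg\doteq T^{-1}\sum_tg(x_t)-\int gp$, and define

$$\|\delta\|_\lambda^2\doteq\|\delta\|_p^2+\lambda\|\delta\|_{\mathcal H}^2,\qquad\mathcal K(g)\doteq\min_{\delta\in\mathcal H}\bigl\{\|g-\delta\|_p^2+\lambda\|\delta\|_{\mathcal H}^2\bigr\}.$$

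By Lemma S2 of the Supplementary material, $\lambda N\asymp_Ph$, $\mathcal K(f_n)=O(h)$, and $\mathcal K(g)=O(h^2)$ for Lipschitz $g$. Moreover, for bounded $g$ and uniformly in $\delta\in\mathcal H$,

$$\lambda J(0,\delta)=(1+o_P(1))\|\delta\|_\lambda^2,\qquad|\mathbb D(g\delta)|\le o_P(h^{1/2})\|\delta\|_\lambda.\tag{19}$$

*Step 1: the matrices $V$ and $A$.* Lemma 1(ii), (19), and the density of $\mathcal H$ give $c^\top Vc/\lambda\to\|W\psi^\top c\|_p^2$. Hence, $V/\lambda\to\Gamma\doteq\int\psi\psi^\top W\rho$. As in Lemma 1(i), $\lambda[g]^\top\Psi[g]$ is the empirical version of $\mathcal K(g)$, so that its mean is at most $\mathcal K(g)$. By the Cauchy–Schwarz inequality, $\lambda A=\lambda N\iota_n\iota_n^\top+o_P(h)$.

*Step 2: the matrix $Q$.* Let $g\doteq W\psi_j$. Since $[f_i-\hat f_i]=\gamma\Psi[f_i]$,

$$(\mathbf I-Q)_{ji}=\lambda[g]^\top\Psi[f_i]-\mathbb D\bigl(g(f_i-\hat f_i)\bigr).$$

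Let $\phi$ attain $\mathcal K(f_i)$. Then, $\mathbb D(g(f_i-\phi))=O_P((h/T)^{1/2})=o_P(h)$. Since $\hat f_i$ minimizes the quadratic $J(\iota_i,\cdot)$, we have $\lambda J(0,\phi-\hat f_i)\le\lambda J(\iota_i,\phi)=O_P(h)$. By (19), also $\mathbb D(g(\phi-\hat f_i))=o_P(h)$. Finally, $g-W(0)(G^{-1})_{jn}f_n$ is Lipschitz, so that, as in Step 1,

$$\mathbf I-Q=\lambda N\,W(0)\,G^{-1}\iota_n\iota_n^\top+o_P(h).$$

*Step 3: conclusion.* Since $G^{-1}=\int\psi\psi^\top\rho$, we have $b=(\Gamma-W(0)G^{-1})\iota_n$. By (8), $M^{-1}=\mathbf I+\lambda Nb\,\iota_n^\top+o_P(h)$. The claim follows from Proposition 1, since $\lambda^{1/2}=o(h)$. $\square$

For constant $\gamma$ and $\theta_{\Delta,n}b\ne0$, the error of OKME has exact order $T^{-1/4}$ for the Matérn kernel of order $3/2$, and $\log\log T/\log T$ for Gaussian kernels. In both cases, that of re-labeling is $O_P(T^{-1/2})$. The vector $b$ vanishes if $p\propto\rho$. Hence, the leading bias is absent in the standard calibration setting, where the inputs are drawn from the reference weight.

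## 6 Implementation

The matrix $M$ in (5) can be computed before any output is observed. By Proposition 1, its distance from $\mathbf I$ shows whether a planned experiment targets $\theta_\rho$. Likewise, by the expression of $\tilde z_j$ in the proof of Lemma 1,

$$\epsilon_T^2=\operatorname{tr}\bigl(V+(\mathbf I-Q)A^{-1}(\mathbf I-Q)^\top\bigr).$$

By Corollary 1, above the threshold, no linear estimator combines consistency with worst-case optimality. A comparison of the two estimates, in the manner of Hausman's test [15], does so up to a constant.

**Proposition 3 (safeguard).** *Let $\hat\theta\doteq\theta^\star_\perp$ if $\|\theta_\perp^\star-\tilde\theta\|\le3\beta\epsilon_T$, and $\hat\theta\doteq\tilde\theta$ otherwise. Then:*

- *(i) $\hat\theta=\theta_\perp^\star$ whenever (17) holds, so that its worst-case error on each entry is at most $\sqrt2\operatorname{err}_j^\star$;*
- *(ii) $\hat\theta=\theta_\rho+O_P(\epsilon_T)$ for every $\Delta\in\mathcal H$.*

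**Proof.** *(i)* Under (17), both estimates lie within $\sqrt2\beta\epsilon_T$ of $\theta_\rho$, since $R_\perp(z_j)\le R_\perp(\tilde z_j)\le R_{\psi_j}(\tilde z_j)$. Hence, the test is passed. Moreover, $\varphi_\perp(z_j)^2\le2\beta^2R_\perp(z_j)\le2(\operatorname{err}^\star_j)^2$ by Lemma 1(iii).

*(ii)* By construction, $\|\hat\theta-\tilde\theta\|\le3\beta\epsilon_T$, and Proposition 1 applies. $\square$

## 7 Analytical example

Consider a friction curve on $\Omega=[-1,1]$, with $\rho\equiv1$, viscous and Coulomb terms $f(x)=[x,\ \operatorname{sign}x]^\top$, and a neglected cubic damping $\Delta(x)=x^3$. Direct integration gives

$$\psi(x)=\begin{bmatrix}6x-3\operatorname{sign}x\\2\operatorname{sign}x-3x\end{bmatrix},\qquad\theta_\rho=\bar\theta+\begin{bmatrix}0.9\\-0.2\end{bmatrix}.$$

The velocity is imposed as a multisine with $m\ge3$ tones, $x_t=m^{-1}\sum_{k=1}^m\cos(\omega_kt+\phi_k)$. The frequencies and phases are drawn once, independently and uniformly on $[0,2\pi)$. For $t\ne t'$, the angles $\omega_kt+\phi_k$ and $\omega_kt'+\phi_k$ are independent and uniform modulo $2\pi$. Hence, the inputs are pairwise independent.

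Their density is a rescaled $m$-fold convolution of the arcsine density. It is continuous, because the latter belongs to $L^{3/2}$ and $m\ge3$. It is positive in the interior and comparable to $(1-|x|)^{m/2-1}$ near the endpoints. Thus, Assumption 3 holds with $\mathcal Z=\{\pm1\}$, $\alpha=m/2-1$, and $\tau=1/2$, so that $\alpha^\star=4s/(2s-1)$. Since $\psi(\pm1)=\pm[3,\ -1]^\top$, the limit (14) is $\bar\theta+[0.3,\ 0]^\top$. Table 1 summarizes the outcome.

**Table 1.** Limit of $\theta_\perp^\star-\bar\theta$ as a function of the number of tones.

| Matérn order | $\alpha^\star$ | Limit $[0.9,\ -0.2]^\top$ (canonical) | Limit $[0.3,\ 0]^\top$ |
|---|---|---|---|
| $1/2$ | $4$ | $3\le m\le9$ | $m\ge11$ |
| $3/2$ | $8/3$ | $3\le m\le7$ | $m\ge8$ |
| $5/2$ | $12/5$ | $3\le m\le6$ | $m\ge7$ |

With eight tones, the kernels of orders $1/2$ and $3/2$ give different limits on the same data, even without noise. The re-labeled and safeguarded estimates converge to $\theta_\rho$ in all cases. Near the threshold, the separation is slow: for order $3/2$ and constant $\gamma$, the product $vN$ in (15) grows as $T^{1/28}$ for $m=8$, and as $T^{49/92}$ for $m=40$.

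## 8 Conclusion

This paper determined what an orthogonalized kernel estimates when the discrepancy belongs to the RKHS and the physical model does not. The correction can satisfy the orthogonality constraint either by imitating the singularity of the model or by forming a bump where the inputs are rare. The cheaper option decides the limit, and the transition occurs at the explicit order (13). Beyond it, the worst-case advantage of orthogonalization is unbounded, but the canonical parameter is generically missed. Comparing the estimate with the re-labeled one restores consistency.

The analysis keeps the kernel hyperparameters fixed and assumes that the noise is centered given all the inputs. Data-driven length-scales, noise that feeds back into the state, and the thresholds for product kernels or several singular regressors remain open.

# Supplementary material

## S1 Auxiliary estimates

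### S1.1 Empirical averages

We use a standard second-moment argument (cf. [16]). Let $\{\phi_k\}$ be an orthonormal basis for a deterministic equivalent Hilbert norm on $\mathcal H$, whose unit ball $\mathcal U$ satisfies $\sup_{\delta\in\mathcal U}\|\delta\|_\infty^2\le D$. Then, $\sum_k\phi_k^2\le D$. Let $\mathbb D$ be as in the proof of Theorem 3, and let $g$ be bounded. Assumption 2(i) gives $\mathbb E\sum_{k,l}(\mathbb D(\phi_k\phi_l))^2\le CD^2/T$ and $\mathbb E\sum_k(\mathbb D(g\phi_k))^2\le CD/T$. Hence,

$$\sup_{\delta\in\mathcal U}|\mathbb D(\delta^2)|=O_P(DT^{-1/2}),\qquad\sup_{\delta\in\mathcal U}|\mathbb D(g\delta)|=O_P(D^{1/2}T^{-1/2}).\tag{S1}$$

### S1.2 Localization of the ridge fit

**Lemma S1 (localization).** *Let Assumption 3 hold, and let $\chi\in C_c^\infty(\mathbb R^d)$ vanish near $\{x^{(1)}=0\}$. Then, $J(0,\chi(f_n-\hat f_n))=o_P(N)$.*

**Proof.** The RKHS of $\kappa$ on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle_s$ given by a Fourier weight $S(\omega)=c_1(c_2+\|\omega\|^2)^s$. Restriction to $\Omega$ does not increase the norm. Extend $\hat f_n$ to $\mathbb R^d$ by its kernel expansion, and denote the extension by $g$. Then, $\|g\|_s^2\le N$, and $\langle g,\phi\rangle_s=\gamma^{-1}[f_n-g]^\top[\phi]$ for all $\phi\in H^s(\mathbb R^d)$. Since $\chi f_n$ is smooth, we may take $\phi=\chi^2(f_n-g)$, which gives

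$$\gamma^{-1}\|[\chi(f_n-g)]\|^2+\langle g,\chi^2g\rangle_s=\langle g,\chi^2f_n\rangle_s\le CN^{1/2}.$$

By the mean value theorem and Peetre's inequality, for some $k$,

$$|S(\omega)-S(\omega')|\le C(1+\|\omega-\omega'\|)^k(1+\|\omega\|)^s(1+\|\omega'\|)^{s-1}.$$

The Fourier transform of $\chi$ decays rapidly. Hence, Young's inequality gives $|\langle g,\chi\phi\rangle_s-\langle\chi g,\phi\rangle_s|\le C\|g\|_s\|\phi\|_{H^{s-1}}$. With $\phi=\chi g$, we obtain

$$J(0,\chi(f_n-g))\le C\bigl(1+N^{1/2}+N^{1/2}\|\chi g\|_{H^{s-1}}\bigr).$$

Since $N\to\infty$, it remains to show that $\|\chi g\|_{H^{s-1}}=o_P(N^{1/2})$. Let $X\subset H^s(\mathbb R^d)$ be the closed span of $\kappa(\cdot,x)$, $x\in\Omega$. For every $\varepsilon>0$, there is $C_\varepsilon$ such that

$$\|\chi\phi\|_{H^{s-1}}\le\varepsilon\|\phi\|_s+C_\varepsilon\|\phi\|_p,\qquad\phi\in X.$$

Otherwise, there would be unit vectors $\phi_k\in X$ with $\|\phi_k\|_p\to0$ and $\|\chi\phi_k\|_{H^{s-1}}\ge\varepsilon$. Any weak limit point belongs to $X$ and vanishes on $\Omega$, and is therefore zero. This contradicts Rellich's theorem.

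Finally, $\|[g]\|\le\|[f_n]\|$, so that (S1) for the norm of $\mathcal H$ gives $\|g\|_p^2\le C+O_P(T^{-1/2})N=o_P(N)$. Since $g\in X$ and $\varepsilon$ is arbitrary, the claim follows. $\square$

### S1.3 Approximation of a jump

**Lemma S2 (approximation).** *In the setting of Theorem 3, $\mathcal K(g)=O(h^2)$ for Lipschitz $g$, $\mathcal K(f_n)=O(h)$, $\lambda N\asymp_Ph$, and (19) holds.*

**Proof.** *Matérn kernels.* The proof of Lemma 3 uses only the form of $f_n$, an upper bound on $p$, and a lower bound on $p$ near the origin. It therefore gives both claims on $f_n$. A Lipschitz function extends to $H^1(\mathbb R)$, and truncation to $|\omega|\le1/h$ gives $\mathcal K(g)=O(h^2)$.

By (10) on intervals of length $h$ and the equivalence of norms on polynomials, $\|\delta\|_\infty^2\le Ch^{-1}\|\delta\|_\lambda^2$. Since $1/T\le Ch^{2s}$ and $s>1$, (S1) with $D=C/h$ gives (19).

*Gaussian kernels.* Since $\mathcal H$ embeds continuously in $H^2(\Omega)$, the same argument allows $D=C\lambda^{-1/4}$. Then, both bounds in (S1) are $O_P(\lambda^{1/4})=o_P(h)$, and (19) follows.

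Let $\kappa(x,x')=e^{-(x-x')^2/(2\ell^2)}$ and $\varpi(x)\doteq e^{-x^2/(2\ell^2)}$. The functions $\varpi(x)x^k/(\ell^k\sqrt{k!})$ form an orthonormal basis of $\mathcal H$ [17]. Let $\mathcal E_m(g)$ be the $L^2(\Omega)$ distance of $g/\varpi$ from the polynomials of degree at most $m$. The best approximant $\pi$ has coefficients bounded by $C^m$, so that $\|\varpi\pi\|_{\mathcal H}^2\le C^mm!$. For $m=\lfloor1/(2h)\rfloor$, this bound is $\lambda^{-1/2+o(1)}$. Conversely, truncating the expansion of $\delta\in\mathcal H$ at $m'=\lceil2/h\rceil$ leaves a squared uniform error of at most $\|\delta\|_{\mathcal H}^2\sum_{k>m'}\ell^{-2k}/k!$, which is below $\lambda\|\delta\|_{\mathcal H}^2$ for small $\lambda$. Hence,

$$c_0\,\mathcal E_{m'}(g)^2\le\mathcal K(g)\le C\,\mathcal E_m(g)^2+\lambda^{1/2+o(1)}.$$

For Lipschitz $g$, Jackson's theorem gives $\mathcal E_m(g)=O(1/m)$. The coefficients of $\operatorname{sign}$ in the orthonormal Legendre basis have exact order $1/k$ for odd $k$, and $f_n/\varpi-f_n$ is Lipschitz. Thus, $\mathcal E_m(f_n)^2$ has exact order $1/m$. It follows that $\mathcal K(g)=O(h^2)$ and that $\mathcal K(f_n)$ has exact order $h$.

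Finally, $\mathbb E(\lambda N)\le\mathcal K(f_n)$ and $\lambda N\ge\mathcal K(f_n)+\mathbb D((f_n-\hat f_n)^2)$. Since $\lambda J(0,\hat f_n)\le2$, (19) gives $\|\hat f_n\|_\lambda=O_P(1)$. As $f_n^2=1$ a.e., the last term is $o_P(h)$ by (S1). Hence, $\lambda N\asymp_Ph$. $\square$
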